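\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\I}{\mathrm{I}}

\title{An Exact Feedthrough Threshold for Sustained Oscillations\\ in Adaptive Control of Relaxation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedthrough is added to an update law with $\sigma$-modification in order to damp oscillations of the adapted weights. Kaufmann and Reger proved ultimate boundedness for feedthrough gains $0\le K<4\Sigma^{-1}$, where $\Sigma$ is the leakage, and found that $K=\Sigma^{-1}$ leads to a static update law. We ask which gains make every solution converge, whatever the unknown weights and the constant disturbance. We consider error systems of relaxation type, which may have any order and include all first order systems, and non-constant analytic regressors that depend only on the output used for adaptation. For scalar gains, convergence holds for all adaptation rates if and only if either $K\Sigma=1$, or $K\Sigma>1$ and the norm of the product of regressor and output increases as the output moves away from zero. For a first order system with one weight, we also find the exact interval of gains at each fixed adaptation rate. Among all stable linear update laws with positive semi-definite DC gain, only static ones can give convergence for all such regressors. Finally, in a first order example with $K\Sigma<1$ and a sufficiently large set-point $r$, almost every solution keeps oscillating with peak-to-peak error at least $\frac r3\sqrt{1-K\Sigma}$.
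\end{abstract}

\section{Introduction}
The $\sigma$-modification of \citet{IK} keeps the weights of an adaptive controller bounded, but does not make them converge. Recurring oscillations of adaptive loops are known as bursting, see \citet{And}, and \citet{HC} showed that they occur with the $\sigma$-modification. The underlying bifurcations are studied for particular loops by \citet{SB}, \citet{RBJ} and \citet{MGPI}. \citet{KK} discuss further weaknesses of the $\sigma$-modification and avoid them with a deadzone and nonlinear damping. Another approach keeps the leakage $\Sigma$ and adds a feedthrough with gain $K$, which gives a proportional integral (PI) update law. \citet{KR} prove ultimate boundedness of this scheme for $0\le K<4\Sigma^{-1}$, extending the range $K<\Sigma^{-1}$ that they quote from Weise et al.\ (2024). They observe that the integrator can be removed at $K=\Sigma^{-1}$. They also prove convergence to zero for the resulting static law when there is no disturbance and the uncertainty obeys a gain-dependent growth bound. Their evidence that feedthrough reduces oscillations is a simulation and the frequency response for a constant regressor. To our knowledge, no necessary and sufficient condition for the feedthrough to exclude sustained oscillations has been given.

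This paper gives such conditions for relaxation systems with output-dependent analytic regressors and constant disturbances, as specified in Section~\ref{sec:system}. Section~\ref{sec:PI} classifies the scalar gains for which all solutions converge at every adaptation rate. The smallest such gain is always $K=\Sigma^{-1}$. Section~\ref{sec:fixed} treats a fixed adaptation rate for first order systems. Section~\ref{sec:static} shows that no dynamic linear update law in a large class matches the static one for all regressors, and that neither of our two assumptions can simply be dropped. Section~\ref{sec:example} bounds the size of the oscillations below the threshold in a set-point problem.

Several of our tools are classical. The energy argument for static feedback in Lemma~\ref{lem:static} is of the kind used by \citet{Ang}. The Lyapunov function in Section~\ref{sec:fixed} is a state-weighted relative of those known for the FitzHugh--Nagumo equations, see \citet{CS}. The use of volume growth to obtain statements about almost all solutions is in the spirit of \citet{Ran}. Above the threshold we do not use a global energy function. The main step there is a maximum principle on the limit set.

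\textit{Notations}. We write $\|\cdot\|$ for the Euclidean norm and $\I$ for the identity. A prime denotes the derivative of a function of one variable. Null sets and ``almost every'' refer to Lebesgue measure. For a bounded solution, $\Omega$ denotes its $\omega$-limit set, which is compact and invariant in both time directions. The lower and upper limits of its output $y(t)$ as $t\to\infty$ are $y_-$ and $y_+$, so the values of $y$ on $\Omega$ fill $[y_-,y_+]$.

\section{System and Assumptions}\label{sec:system}
The adaptively controlled error system of \citet{KR} is
\begin{align}\label{eq:plant}
\dot e=Ae+B\big((W-\hat W)^\top\beta(e)+\eta\big),\qquad y=B^\top Pe .
\end{align}
Here $A\in\R^{n\times n}$, $0\ne B\in\R^n$, and both $P$ and $Q=-(A^\top P+PA)$ are symmetric positive definite. The regressor $\beta:\R^n\to\R^{n_\beta}$ is continuously differentiable. The weights $W\in\R^{n_\beta}$ and the disturbance $\eta\in\R$ are unknown constants, so any lasting oscillation is produced by the loop itself. In state-space form, the PI update law is
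\begin{align}\label{eq:PI}
\hat W=Kq+x,\qquad \dot x=\Gamma(q-\Sigma\hat W),\qquad q=\beta(e)\,y,
\end{align}
with symmetric matrices $\Gamma,\Sigma>0$ and $K\ge0$. The initial state $(e(0),x(0))$ is arbitrary. For $K=\Sigma^{-1}$ and $x(0)=0$, this is the static update law $\hat W=Kq$.

\begin{defn}
The closed loop \emph{settles} if every solution exists for all $t\ge0$ and converges to an equilibrium.
\end{defn}

The equilibrium may depend on the solution and need not have $e=0$. Let $b=B^\top PB$ and $H(s)=B^\top P(s\I-A)^{-1}B$. For real $s\ge0$ and $g=(s\I-A)^{-1}B$, we have $H(s)=s\,g^\top Pg+\frac12g^\top Qg>0$.

\begin{assum}\label{as:reg}
We have $\beta(e)=\phi(y)$, where $\phi:\R\to\R^{n_\beta}$ is real analytic and not constant.
\end{assum}

\begin{assum}\label{as:relax}
The matrix $PA$ is symmetric.
\end{assum}

\begin{rem}
Assumption~\ref{as:relax} makes the linear part a relaxation system in the sense of \citet{Wil}. For $n=1$ it always holds, and every regressor is a function of $y$.
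\end{rem}

Under Assumption~\ref{as:reg}, the update law is driven by $q(y)=y\phi(y)$. We put
\begin{align}\label{eq:c}
c(y)=\phi(y)^\top q'(y),\qquad m(y)=\|q(y)\|,\qquad\text{so that}\quad (m^2)'=2y\,c(y).
\end{align}
The function $m^2$ is analytic, vanishes at zero and is not identically zero. Hence $c$ is positive somewhere. Moreover, $c\ge0$ on $\R$ if and only if $m$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.

\section{Results}\label{sec:results}
We first derive a normal form under Assumptions~\ref{as:reg} and~\ref{as:relax}. The matrix $P^{1/2}AP^{-1/2}$ is symmetric and negative definite. Choose an orthogonal $U$ with first column $P^{1/2}B/\sqrt b$ such that the lower right block of $U^\top P^{1/2}AP^{-1/2}U$ of size $n-1$ is diagonal. In the coordinates $(y,\zeta)=\sqrt b\,U^\top P^{1/2}e$, system~\eqref{eq:plant} reads
\[
\dot y=-a_0y+\sum_ig_i\zeta_i+b\big((W-\hat W)^\top\phi+\eta\big),\qquad \dot\zeta_i=-\lambda_i\zeta_i+g_iy,
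\]
with $\lambda_i>0$. States with $g_i=0$ are decoupled and decay, so we omit them. For the others, let $z_i=\lambda_i\zeta_i/g_i$ and $a_i=g_i^2/\lambda_i>0$. The Schur complement $a=a_0-\sum_ia_i$ is positive. With the deviation $\xi=\hat W-\Sigma^{-1}q$ from the static law, the closed loop becomes
\begin{align}
\dot y&=F(y)+\sum_ia_i(z_i-y)-b\,\phi^\top\xi,\qquad \dot z_i=\lambda_i(y-z_i),\label{eq:nf}\\
\dot\xi&=-\Gamma\Sigma\,\xi-(\Sigma^{-1}-K)\,q'(y)\,\dot y,\label{eq:xi}
\end{align}
where
\[
F(y)=-ay+b\big(W^\top\phi+\eta-y\,\phi^\top\Sigma^{-1}\phi\big).
\]
The sums are empty for $n=1$.

We will use three facts. First, $F$ has finitely many zeros, since it is analytic and $yF(y)\le-ay^2+b\eta y+\frac b4W^\top\Sigma W$. Second, a solution with $y_-=y_+$ converges to an equilibrium, since $z_i$ and $x$ are states of stable linear systems driven by $y$ and $q(y)$. Third, the function $\mathcal E=-\int_0^yF(s)\,\mathrm ds+\frac12\sum_ia_i(z_i-y)^2$ satisfies
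\begin{align}\label{eq:energy}
\dot{\mathcal E}=-\dot y^2-\sum_ia_i\lambda_i(z_i-y)^2-b\,\phi^\top\xi\,\dot y ,
\end{align}
as is seen by solving~\eqref{eq:nf} for $F$.

\subsection{Threshold for the Proportional Integral Update Law}\label{sec:PI}
By \emph{scalar gains} we mean $K=k\I$, $\Sigma=\sigma\I$ and $\Gamma=\gamma\I$. In this case we set
\[
\lambda=\gamma\sigma,\qquad\varepsilon=\sigma^{-1}-k,
\]
so that $\dot x=\lambda(\varepsilon q-x)$ and $\xi=x-\varepsilon q$.

\begin{thm}\label{thm:threshold}
Consider~\eqref{eq:plant}, \eqref{eq:PI} with scalar gains under Assumptions~\ref{as:reg} and~\ref{as:relax}. For $k\ge0$ and $\sigma>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] The closed loop settles for all $\gamma>0$, $W$ and $\eta$.
\item[(ii)] There are no $\gamma>0$, $W$, $\eta$ for which it has a non-constant periodic solution.
\item[(iii)] Either $k\sigma=1$, or $k\sigma>1$ and $c\ge0$ on $\R$.
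\end{enumerate}
If $c$ is non-negative and unbounded, then for each fixed $\gamma>0$ the closed loop settles for all $W,\eta$ if and only if $k\sigma\ge1$.
\end{thm}

The proof rests on three lemmas, all under Assumptions~\ref{as:reg} and~\ref{as:relax}. In each of them, the solutions are bounded by Lemma~\ref{lem:bounded} in the Appendix.

\begin{lem}\label{lem:static}
If $K=\Sigma^{-1}$, with gains not necessarily scalar, then the closed loop settles.
\end{lem}
\begin{proof}
By~\eqref{eq:xi}, $\frac{\mathrm d}{\mathrm dt}\xi^\top\Sigma\xi=-2\xi^\top\Sigma\Gamma\Sigma\xi$. Along a given solution $\phi$ is bounded, so~\eqref{eq:energy} gives, for sufficiently large $M$,
\[
\frac{\mathrm d}{\mathrm dt}\big(\mathcal E+M\xi^\top\Sigma\xi\big)\le-\tfrac12\dot y^2-\sum_ia_i\lambda_i(z_i-y)^2-\|\xi\|^2 .
\]
By LaSalle's principle the right-hand side vanishes on $\Omega$. Then~\eqref{eq:nf} shows $F=0$ on $[y_-,y_+]$, and thus $y_-=y_+$.
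\end{proof}

\begin{lem}\label{lem:above}
For scalar gains with $k\sigma>1$, the closed loop settles if $c\ge0$ on $\R$.
\end{lem}
\begin{proof}
With $p=x/\varepsilon$ and $\kappa=-b\varepsilon>0$, the closed loop is
\begin{align}\label{eq:coop}
\dot y=F(y)+\sum_ia_i(z_i-y)+\kappa\,\phi^\top(p-q),\qquad\dot z_i=\lambda_i(y-z_i),\qquad\dot p=\lambda(q-p).
\end{align}
Suppose that a solution has $y_-<y_+$. Changing the signs of $y,z_i,p,W,\eta$ and replacing $\phi(\cdot)$ by $\phi(-\,\cdot)$ preserves~\eqref{eq:coop} and the condition $c\ge0$. We may therefore assume $m(y_+)\ge m(y_-)$. The monotonicity of $m$ then gives $y_+>0$ and $m\le m(y_+)$ on $[y_-,y_+]$. Since $z_i$ and $p$ are exponentially weighted averages of $y$ and $q$,
\begin{align}\label{eq:box}
y\le y_+,\qquad z_i\le y_+,\qquad\|p\|\le m(y_+)\qquad\text{on }\Omega .
\end{align}
Further, $\phi=q/y$ and the Cauchy--Schwarz inequality give
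\begin{align}\label{eq:CS}
y>0,\ \ \|p\|\le m(y)\quad\Longrightarrow\quad\phi^\top(p-q)\le0,\ \text{ with equality only if }p=q .
\end{align}

\emph{Step 1: the output is maximal on $\Omega$ only at an equilibrium.} Take a point of $\Omega$ with $y=y_+$. The orbit through it stays in $\Omega$, so $\dot y=0$ and $\ddot y\le0$ at this point. Differentiating~\eqref{eq:coop} and using $\dot y=0$ yields
\[
\ddot y=\sum_ia_i\lambda_i(y-z_i)+\kappa\lambda\,\phi^\top(q-p).
\]
All terms are non-negative by~\eqref{eq:box} and~\eqref{eq:CS}, so all of them vanish. Hence $z_i=y_+$, $p=q(y_+)$ and $F(y_+)=0$. Call this equilibrium $E$. Choose $y_0$ with $\max\{0,y_-\}<y_0<y_+$ such that $F$ has no zero in $[y_0,y_+)$. We show that neither sign of $F$ is possible there.

\emph{Step 2: if $F<0$ on $[y_0,y_+)$, the solution cannot approach $E$.} Consider a point of $\Omega$ with $y=y_0$. If $z_i=y_+$ there, then $\dot z_i<0$. If $\|p\|=m(y_+)$ there, then
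\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|p\|^2\le\lambda\, m(y_+)\big(m(y_0)-m(y_+)\big)<0 .
\]
In either case the backward orbit violates~\eqref{eq:box}. By compactness, there is thus $y_1\in(y_0,y_+)$ with
\begin{align}\label{eq:smallbox}
z_i<y_1\ \text{ for all }i,\qquad\|p\|<m(y_1)
\end{align}
on $\Omega\cap\{y=y_0\}$. Consequently the solution itself satisfies~\eqref{eq:smallbox} at all sufficiently late times at which $y=y_0$.

There are arbitrarily late intervals $[t_0,t_1]$ with $y(t_0)=y_0$, $y(t_1)=y_1$ and $y_0\le y\le y_1$ in between. On such an interval $y\le y_1$ and $\|q\|\le m(y_1)$, so the averages $z_i$ and $p$ still satisfy~\eqref{eq:smallbox} at $t_1$. Now~\eqref{eq:coop} and~\eqref{eq:CS} give $\dot y(t_1)\le F(y_1)<0$. This contradicts the fact that $y_1$ is reached from below.

\emph{Step 3: if $F>0$ on $[y_0,y_+)$, the solution cannot move away from $E$.} Let $\delta=p-q$, so that $\dot\delta=-\lambda\delta-q'\dot y$. For a symmetric matrix $S>0$, put $V=\mathcal E-\mathcal E(E)+\frac12\delta^\top S\delta$. By~\eqref{eq:energy},
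\[
\dot V\le-\dot y^2+\dot y\,\delta^\top(\kappa\phi-Sq')-\lambda\,\delta^\top S\delta .
\]
This is non-positive wherever
\begin{align}\label{eq:S}
\big\|\kappa S^{-1/2}\phi(y)-S^{1/2}q'(y)\big\|^2<4\lambda .
\end{align}
We can achieve~\eqref{eq:S} at $y_+$. Indeed, $v_1=\kappa\phi(y_+)\neq0$ and $v_2=q'(y_+)$ satisfy $v_1^\top v_2=\kappa c(y_+)\ge0$. If $v_1^\top v_2>0$, take
\[
S=\I-\frac{v_2v_2^\top}{\|v_2\|^2}+\frac{v_1v_1^\top}{v_1^\top v_2}>0 .
\]
Then $Sv_2=v_1$ and the left-hand side of~\eqref{eq:S} is zero. If $v_1^\top v_2=0$, take $S=\rho\Pi+\rho^{-1}(\I-\Pi)$, where $\Pi$ is the orthogonal projection onto the span of $v_1$. The left-hand side is then $(\|v_1\|^2+\|v_2\|^2)/\rho$, which is small for large $\rho$.

After moving $y_0$ closer to $y_+$, inequality~\eqref{eq:S} holds on a neighborhood of $[y_0,y_+]$. At late times, $V$ is therefore non-increasing as long as $y\ge y_0$. Whenever $y=y_0$, we have $V\ge V_0:=\int_{y_0}^{y_+}F(s)\,\mathrm ds>0$. Since $E\in\Omega$, there are arbitrarily late times with $y>y_0$ and $V<V_0$. After such a time, $y$ never returns to $y_0$. This contradicts $y_-<y_0$.
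\end{proof}

\begin{lem}\label{lem:hopf}
For scalar gains, there is a finite $\theta_0$, depending only on $\lambda$ and the $a_i,\lambda_i$, with the following property. If $b\varepsilon c(y^\star)>\theta_0$ for some $y^\star\in\R$, then the closed loop has a non-constant periodic solution for some $W,\eta$. If $\lambda\le\lambda_i$ for all $i$, one can take $\theta_0=\lambda\big(1+\sum_ia_i/\lambda_i\big)$.
\end{lem}
\begin{proof}
For $\nu\ge0$, define
\[
J(\nu)=(\nu+\lambda^2)\Big(1+\sum_i\frac{a_i\lambda_i}{\nu+\lambda_i^2}\Big),\qquad L(\nu)=1+\sum_i\frac{a_i(\lambda_i-\lambda)}{\nu+\lambda_i^2}.
\]
Both $L$ and $J'=1+\sum_ia_i\lambda_i(\lambda_i^2-\lambda^2)/(\nu+\lambda_i^2)^2$ tend to one as $\nu\to\infty$. They are thus positive on some $[\nu_1,\infty)$, and $\nu_1=0$ is admissible if $\lambda\le\lambda_i$ for all $i$. Set $\theta_0=\lambda^{-1}\max_{[0,\nu_1]}J$.

Let $\theta=b\varepsilon c(y^\star)>\theta_0$. The zeros of $\phi'$ are isolated, so we may assume $\phi'(y^\star)\ne0$. We can then choose $W$ and $\eta$ as affine functions of a parameter $f\in\R$ such that $F(y^\star)=0$ and $F'(y^\star)=f$. For every $f$, the point $y=z_i=y^\star$, $\xi=0$ is an equilibrium of~\eqref{eq:nf}, \eqref{eq:xi}. Its characteristic polynomial is
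\[
\big(\Psi(s)-f\big)(s+\lambda)^{n_\beta}\prod_i(s+\lambda_i),\qquad\Psi(s)=s\Big(1+\sum_i\frac{a_i}{s+\lambda_i}-\frac\theta{s+\lambda}\Big).
\]
We have $\operatorname{Im}\Psi(\jj\omega)=\omega\,(J(\omega^2)-\theta\lambda)/(\omega^2+\lambda^2)$. By the choice of $\theta_0$, this function has exactly one positive zero $\omega_0$, and $\omega_0^2>\nu_1$. At this zero,
\[
f_0:=\Psi(\jj\omega_0)=-\frac{\omega_0^2}\lambda L(\omega_0^2)<0=\Psi(0),\qquad\operatorname{Re}\Psi'(\jj\omega_0)=\frac{2\omega_0^2J'(\omega_0^2)}{\omega_0^2+\lambda^2}>0 .
\]
For $f=f_0$, the only eigenvalues on the imaginary axis are therefore $\pm\jj\omega_0$. They are simple and cross the axis with speed $\operatorname{Re}(1/\Psi'(\jj\omega_0))>0$. Under these conditions, Hopf's theorem for analytic families of vector fields, see \citet{MM}, yields non-constant periodic solutions for some values of $f$ near or equal to $f_0$.
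\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Lemmas~\ref{lem:static} and~\ref{lem:above} show that (iii) implies (i), and (i) clearly implies (ii). Suppose that (iii) fails. Since $c$ is positive somewhere, there is then $y^\star$ with $\varepsilon c(y^\star)>0$. As $\theta_0\to0$ for $\gamma\to0$, Lemma~\ref{lem:hopf} shows that (ii) fails. Finally, if $k\sigma<1$ and $\sup c=\infty$, then Lemma~\ref{lem:hopf} applies for every $\gamma>0$.
\end{proof}

The periodic solutions of Lemma~\ref{lem:hopf} need not be attracting. Theorems~\ref{thm:unique} and~\ref{thm:amplitude} below give loops in which almost no solution converges.

\begin{rem}
For $\phi=(1,y,\dots,y^l)^\top$ with $l\ge1$, we have $c=\sum_{i=0}^l(i+1)y^{2i}$. The exact condition is then $k\sigma\ge1$ at every adaptation rate. For Gaussian radial basis functions, $m(y)\to0$ as $|y|\to\infty$, so only $k\sigma=1$ works for all adaptation rates.
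\end{rem}

\begin{rem}
It matters that the leakage in~\eqref{eq:PI} acts on all of $\hat W$. In simple adaptive control, see \citet{KBS}, it acts on the integral part alone. This corresponds to $\hat W=kq+x$, $\dot x=\gamma_0q-\lambda x$ with $\gamma_0,\lambda>0$, which is~\eqref{eq:PI} with $\sigma^{-1}=k+\gamma_0/\lambda$ and $\gamma=\lambda/\sigma$. Such a law stays below the threshold however large $k$ is.
\end{rem}

\subsection{First Order Systems with a Fixed Adaptation Rate}\label{sec:fixed}
At a fixed adaptation rate, gains that violate condition (iii) of Theorem~\ref{thm:threshold} may still work. For one state and one weight, we can say exactly which ones do.

\begin{thm}\label{thm:window}
Consider~\eqref{eq:plant}, \eqref{eq:PI} with $n=1$ and fixed scalar gains under Assumption~\ref{as:reg}. For the closed loop to settle for all $W,\eta$, it is necessary that
\begin{align}\label{eq:nec}
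b\,(1-k\sigma)\,c(y)\le\gamma\sigma^2\qquad\forall y\in\R,
\end{align}
and it is sufficient that
\begin{align}\label{eq:suf}
\frac b2\Big((1-k\sigma)\,c(y)+|1-k\sigma|\,\|\phi(y)\|\,\|q'(y)\|\Big)\le\gamma\sigma^2\qquad\forall y\in\R .
\end{align}
For $n_\beta=1$ the two conditions coincide, so~\eqref{eq:nec} is necessary and sufficient.
\end{thm}
\begin{proof}
Necessity is Lemma~\ref{lem:hopf} with $\theta_0=\lambda$. For sufficiency, let $v_1=b\phi(y)$ and $v_2=\varepsilon q'(y)/\lambda$. The closed loop is
\[
\dot y=F-v_1^\top\xi,\qquad\dot\xi=-\lambda(\xi+v_2\dot y),
\]
and~\eqref{eq:suf} reads $v_1^\top v_2+\|v_1\|\|v_2\|\le2$. In particular $v_1^\top v_2\le1$. Hence
\[
\Delta=\sqrt{(2-v_1^\top v_2)^2-\|v_1\|^2\|v_2\|^2},\qquad w=\frac{\|v_2\|^2}{2-v_1^\top v_2+\Delta}
\]
are continuous non-negative functions of $y$. They satisfy $w\|v_1\|^2=2-v_1^\top v_2-\Delta$, and therefore $\|v_2+wv_1\|^2=4w$. For $V=\frac1{2\lambda}\|\xi\|^2-\int_0^yw(s)F(s)\,\mathrm ds$ we obtain
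\[
\dot V=-\|\xi\|^2-\dot y\,\xi^\top(v_2+wv_1)-w\dot y^2=-\big\|\xi+\tfrac12(v_2+wv_1)\dot y\big\|^2 .
\]
Solutions are bounded by Lemma~\ref{lem:bounded}. LaSalle's principle gives $\xi=-\frac12(v_2+wv_1)\dot y$ on $\Omega$, and thus
\begin{align}\label{eq:sign}
F(y)=\dot y+v_1^\top\xi=\tfrac12\Delta(y)\,\dot y\qquad\text{on }\Omega .
\end{align}
A level $y_0\in(y_-,y_+)$ is crossed in both directions at arbitrarily late times. So $\Omega\cap\{y=y_0\}$ contains a point with $\dot y\ge0$ and a point with $\dot y\le0$, and~\eqref{eq:sign} forces $F(y_0)=0$. Since $F$ has finitely many zeros, $y_-=y_+$.

For $n_\beta=1$, the left-hand side of~\eqref{eq:suf} is the positive part of the left-hand side of~\eqref{eq:nec}.
\end{proof}

Taking $k=0$ and $n=n_\beta=1$ gives the exact condition $b\sup c\le\gamma\sigma^2$ for the classical $\sigma$-modification.

\subsection{Uniqueness of the Static Update Law}\label{sec:static}
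One might hope to do better with matrix gains or with filters of higher order. Consider any finite-dimensional update law
\begin{align}\label{eq:LTI}
\dot x=A_\mathrm{u}x+B_\mathrm{u}q,\qquad\hat W=C_\mathrm{u}x+Kq,
\end{align}
and its transfer matrix $R(s)=K+C_\mathrm{u}(s\I-A_\mathrm{u})^{-1}B_\mathrm{u}$. We call the law \emph{admissible} if $A_\mathrm{u}$ is Hurwitz and $R(0)+R(0)^\top\ge0$. The next result does not need Assumption~\ref{as:relax}.

\begin{thm}\label{thm:unique}
Consider any error system~\eqref{eq:plant} and an admissible law~\eqref{eq:LTI} whose transfer matrix is not constant. There are a bounded regressor satisfying Assumption~\ref{as:reg} and constants $W,\eta$ such that $e(t)$ converges only for a null set of initial states $(e(0),x(0))$.
\end{thm}
\begin{proof}
Choose $s_0>0$ with $D=R(0)-R(s_0)\ne0$, and $\phi_0$ with $D^\top\phi_0\ne0$. Let $\phi_1$ be a positive multiple of $D^\top\phi_0$ so large that
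\begin{align}\label{eq:large}
H(s_0)\,\phi_0^\top D(\phi_0+\phi_1)>1 .
\end{align}
For $\varrho>0$, set $\phi=\phi_0+\psi\phi_1$ with $\psi(y)=\varrho\tanh((y-1)/\varrho)$. Then $\phi(1)=\phi_0$ and $q'(1)=\phi_0+\phi_1$. Equilibria correspond one-to-one to solutions of
\[
N(y)=y/H(0),\qquad N(y)=W^\top\phi+\eta-y\,\phi^\top R(0)\phi .
\]
Write $\phi^\top R(0)\phi=\alpha_0+\alpha_1\psi+\alpha_2\psi^2$. The $\alpha_i$ do not depend on $\varrho$, and $\alpha_0\ge0$. Choose $W$ with $W^\top\phi_1=\alpha_0+\alpha_1$, and then $\eta$ with $N(1)=1/H(0)$. This gives $N'(1)=0$. For $y\ne1$ we have $|\psi|\le\varrho$ and $0<\psi/(y-1)\le1$, so
\[
\frac{N(y)-N(1)}{y-1}=\alpha_0\Big(\frac\psi{y-1}-1\Big)-\alpha_1\psi-\alpha_2\psi^2-\frac{\alpha_2\psi^2}{y-1}\le(|\alpha_1|+|\alpha_2|)\varrho+|\alpha_2|\varrho^2 .
\]
For small $\varrho$ this is less than $1/H(0)$. The equilibrium with $y=1$ is then the only one.

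In the linearization at this equilibrium, the transfer function from $y$ to the input of the linear part of~\eqref{eq:plant} is $N'(1)+\phi_0^\top(R(0)-R(s))q'(1)$. Hence every $s>0$ with
\[
H(s)\,\phi_0^\top\big(R(0)-R(s)\big)(\phi_0+\phi_1)=1
\]
is an eigenvalue. The left-hand side vanishes at $s=0$, so~\eqref{eq:large} gives such an $s$ in $(0,s_0)$. If $e$ converges, then so does $x$, and the limit is the equilibrium. Lemma~\ref{lem:null}(a) completes the proof.
\end{proof}

\begin{cor}
Under Assumption~\ref{as:relax}, the PI update law~\eqref{eq:PI} with given matrix gains makes the closed loop settle for all regressors satisfying Assumption~\ref{as:reg} and all $W,\eta$ if and only if $K=\Sigma^{-1}$.
\end{cor}
\begin{proof}
The law is admissible, with $R(0)=\Sigma^{-1}$ and $R(\infty)=K$. Apply Lemma~\ref{lem:static} and Theorem~\ref{thm:unique}.
\end{proof}

\begin{rem}
Without either assumption, every admissible law can fail, including the static one. In both of the following cases $\eta=0$, and Lemma~\ref{lem:null}(a) shows that almost no solution converges.

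First, let $B$ and $AB$ be linearly independent, and let the entries of $\beta$ include those of $e$. Choose $v$ with $v^\top A^{-1}B=0$ and $v^\top B=1$, and $W$ with $W^\top\beta=\tau v^\top e$. At an equilibrium, $e$ is a multiple of $A^{-1}B$. Thus $v^\top e=0$ and $y=-H(0)\,\beta^\top R(0)\beta\,y$, so the origin is the only equilibrium. The trace of its Jacobian is $\tau$ plus a constant, which is positive for large $\tau$.

Second, let $\phi(y)=y$, $W=\frac32$ and
\[
A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad P=\frac12\begin{pmatrix}3&1\\1&2\end{pmatrix}.
\]
Here $Q=\I$, $H(0)=\frac12$, and $PA$ is not symmetric. Equilibria satisfy $2y=\frac32y-R(0)y^3$, so the origin is again the only one. Its Jacobian is block diagonal, and the block $A+\frac32BB^\top P$ has trace $\frac12$.
\end{rem}

\section{Illustrative Example: First Order Plant with a Set-Point}\label{sec:example}
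Let $A=-a<0$ and $B=P=1$, so that $y=e$ and $b=1$. The reference model rests at a set-point $r>0$, and the plant state is $e+r$. The gains are scalar.

\subsection{Adaptation of Feedback and Feedforward}
The usual model reference scheme has $\phi=(e+r,\ r)^\top$. Then
\[
c=(e+r)(2e+r)+r^2\ge\tfrac78r^2,
\]
and $c$ is unbounded. By Theorem~\ref{thm:threshold}, the loop settles for all $W,\eta$ if and only if $k\sigma\ge1$, regardless of $a$, $r$ and $\gamma$. Below the threshold, one choice of the uncertainty, independent of $k$ and $\gamma$, gives oscillations whose size we can bound.

\begin{thm}\label{thm:amplitude}
In this example, let $d=1-k\sigma>0$ and
\[
W_1=a+\frac{2r^2}{3\sigma},\qquad W_2r+\eta=-W_1r-\frac{8r^3}{27\sigma}.
\]
If $d\,r^2\ge10\gamma\sigma^2$, then for almost every initial state $(e(0),x(0))$,
\begin{align}\label{eq:amp}
\limsup_{t\to\infty}e(t)-\liminf_{t\to\infty}e(t)\ge\frac r3\sqrt d .
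\end{align}
If $d\le\frac18$, then the left-hand side of~\eqref{eq:amp} is at most $5r\sqrt d$ for every initial state.
\end{thm}
\begin{proof}
Let $\chi=e/r+\frac23$, and note that $d\le1$ and $\varepsilon=d/\sigma$. The identity
\[
\|\phi\|^2e=r^3\chi^3+\tfrac23r^2e-\tfrac8{27}r^3
\]
gives $F=-r^3\chi^3/\sigma$. Take any solution, which is bounded by Lemma~\ref{lem:bounded}. Let $[\chi_-,\chi_+]$ be the range of $\chi$ on $\Omega$ and $\ell=\chi_+-\chi_-$. The left-hand side of~\eqref{eq:amp} equals $r\ell$.

On orbits in $\Omega$ we have $x(t)=\varepsilon\int_0^\infty\lambda\exp(-\lambda s)\,q(e(t-s))\,\mathrm ds$. Write $\langle\cdot\rangle$ for this average over the past values $\bar\chi\in[\chi_-,\chi_+]$. Since $q=r^2(\chi^2-\frac\chi3-\frac29,\ \chi-\frac23)^\top$, we obtain on $\Omega$
\begin{align}
\xi_1&=\frac{dr^2}\sigma\Big\langle(\bar\chi-\chi)\big(\bar\chi+\chi-\tfrac13\big)\Big\rangle,\label{eq:xi1}\\
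\dot e&=-\frac{r^3}\sigma\Big(\chi^3+d\,\big\langle(\bar\chi-\chi)\,h\big\rangle\Big),\qquad h=\chi^2+\chi\bar\chi+\frac{\bar\chi}3+\frac89 .\label{eq:edot}
\end{align}
Also, $\dot e=0$ at the points of $\Omega$ with $\chi=\chi_\pm$.

For the lower bound, suppose $\ell\le\sqrt d/3$. We claim that $\chi_-\le0\le\chi_+$. Otherwise $\chi\bar\chi>0$, and hence $h\ge\chi^2+\frac13(\chi-\ell)+\frac89>0$. Then~\eqref{eq:edot} gives $\dot e<0$ at $\chi_-$ if $\chi_->0$, and $\dot e>0$ at $\chi_+$ if $\chi_+<0$. Both are impossible. So $|\chi|\le\ell\le\frac13$ on $\Omega$, and~\eqref{eq:xi1} yields $|\xi_1|\le dr^2/(3\sigma)$. On $\Omega$, the divergence of the vector field in the coordinates $(e,x)$ is therefore
\[
F'(e)-\xi_1+\varepsilon c(e)-2\lambda\ \ge\ \frac{dr^2}\sigma\Big(-\frac13-\frac13+\frac78\Big)-2\gamma\sigma=\frac{5dr^2}{24\sigma}-2\gamma\sigma>0 .
\]
By Lemma~\ref{lem:null}(b), this happens only for a null set of initial states.

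For the upper bound, let $\mu=\max_\Omega|\chi|$, so that $\ell\le2\mu$. We may assume $\mu>0$. Evaluating~\eqref{eq:edot} where $|\chi|=\mu$ gives $\mu^2\le2d\,(2\mu^2+\frac\mu3+\frac89)$. For $d\le\frac18$ this implies $\mu^2\le4d\,(\frac\mu3+\frac89)$. It follows first that $\mu<1$ and then that $\mu^2<5d$. Thus $\ell<5\sqrt d$.
\end{proof}

The weights do not converge either on the solutions that satisfy~\eqref{eq:amp}. If $\hat W$ were constant on $\Omega$, then~\eqref{eq:PI} would give $k\dot q=-\gamma(q-\sigma\hat W)$ there. The only solution of this equation that is bounded on $\R$ is $q=\sigma\hat W$, whereas $q_2=re$ is not constant on $\Omega$.

\subsection{Adaptation of Feedback Only}
For $\phi=e+r$, the function $c=(e+r)(2e+r)$ has range $[-r^2/8,\infty)$. By Theorem~\ref{thm:window}, the loop settles for all $W,\eta$ if and only if
\[
\frac1\sigma\le k\le\frac1\sigma+\frac{8\gamma\sigma}{r^2}.
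\]
Here too much feedthrough also produces periodic solutions. Take $r=1$ and the values $\gamma=2$, $\sigma=0.2$ used by \citet{KR}. Their theorem gives boundedness for $0\le k<20$, while convergence for all $W,\eta$ holds exactly for $5\le k\le8.2$. Only the static gain $k=5$ works for all set-points.

\section{Conclusion}
For relaxation systems with output-dependent analytic regressors and constant disturbances, $K=\Sigma^{-1}$ is the smallest scalar feedthrough that excludes sustained oscillations for all uncertainties and adaptation rates. Larger scalar gains do so exactly when $\|y\phi(y)\|$ increases as $y$ moves away from zero. No other gain matrix, and no admissible law with a non-constant transfer matrix, does so for all such regressors. Extending the range of gains to include $\Sigma^{-1}$, as \citet{KR} did, is thus necessary for the feedthrough to remove oscillations in this sense. At a fixed adaptation rate, we have found the exact set of scalar gains when $c$ is non-negative and unbounded, and when $n=n_\beta=1$. The other fixed-rate cases remain open.

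\appendix
\section*{Appendix}

The first lemma is a variant of the Lyapunov argument in \citet{KR}.

\begin{lem}\label{lem:bounded}
If $K=\vartheta\Sigma^{-1}$ for a scalar $\vartheta\ge0$, then every solution of~\eqref{eq:plant}, \eqref{eq:PI} exists and is bounded on $[0,\infty)$.
\end{lem}
\begin{proof}
Let $\tilde x=x-(1+\vartheta)W$ and $V=\frac12e^\top Pe+\frac1{2(1+\vartheta)}\tilde x^\top\Gamma^{-1}\tilde x$. Using $x=\hat W-Kq$, we get
\[
\dot V=-\tfrac12e^\top Qe+y\eta+W^\top\Sigma\hat W-\frac{\hat W^\top\Sigma\hat W+q^\top Kq}{1+\vartheta}.
\]
On the set where $\dot V\ge0$, both $e$ and $\hat W$ are bounded, and hence so is $x$. Since $V$ is radially unbounded in $(e,x)$, the claim follows.
\end{proof}

\begin{lem}\label{lem:null}
For a $C^1$ vector field $\mathcal F$ on a Euclidean space, the following sets are null:
\begin{enumerate}
\item[(a)] the initial states whose solution converges to a given equilibrium at which the Jacobian has an eigenvalue with positive real part;
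\item[(b)] the initial states whose solution is bounded and satisfies $\operatorname{div}\mathcal F>0$ on $\Omega$.
\end{enumerate}
\end{lem}
\begin{proof}
Each flow map $\Phi_t$ is a diffeomorphism between open sets, so preimages of null sets are null.

(a) By the center-stable manifold theorem \citep[Theorem~III.7]{Shu}, applied to $\Phi_1$, the points whose forward orbits stay sufficiently close to the equilibrium lie in a $C^1$ submanifold $\mathcal M$ of positive codimension. The set in (a) is contained in $\bigcup_{l\in\mathbb N}\Phi_l^{-1}(\mathcal M)$.

(b) Let $Z_l$ be the set of points whose forward orbits stay in $\{X:\|X\|\le l,\ \operatorname{div}\mathcal F(X)\ge1/l\}$. It is compact and $\Phi_1(Z_l)\subseteq Z_l$. Liouville's formula gives $\operatorname{vol}Z_l\ge\operatorname{vol}\Phi_1(Z_l)\ge\exp(1/l)\operatorname{vol}Z_l$, so $Z_l$ is null. The set in (b) is contained in $\bigcup_{l\in\mathbb N}\Phi_l^{-1}(Z_l)$.
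\end{proof}

\end{document}
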